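# Filling the gaps in ordinal comparisons of latent inequality with a shape restriction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ordinal data rank two unrestricted latent distributions only on a union of quantile intervals, at most one per threshold. We ask when the gaps between these intervals can be filled if the thresholds remain unknown but the latent CDFs are bi-log-concave ($\kappa=1$) or belong to a heavier-tailed class of order $\kappa>1$. First, assuming the second group's thresholds are no higher than the first's, we find the sharp set of ranked quantiles in closed form. Each threshold defines a ball in Rényi divergence of order $\kappa$, and a gap is filled exactly when these balls cover it. For CDFs that differ by order $\varepsilon$, ranking an interior range of quantiles takes order $\varepsilon^{-1/2}$ well-placed categories instead of $\varepsilon^{-1}$. Second, assuming the second group's interior categories are no narrower than the first's, we characterize when one of its interquantile ranges is identified as wider. No CDF crossing is needed. We also give inner confidence sets. In two published health comparisons, bi-log-concavity raises the estimated share of ranked quantiles from below 19% to above 65%.

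## 1. Introduction

This paper studies what ordinal responses reveal about latent quantiles that fall in the same category for two groups. For example, in the 2006 health data of Kaplan and Zhao (2023), the median respondent reports "very good" health in both the high and the low education group. Their results show that the high education group is healthier on four separate intervals of quantile indices. The intervals have total length 0.185, and the median lies in a gap between two of them. An ordered probit would fill every gap by functional form. We ask which gaps can be filled using only a qualitative property that the probit and logit share.

That property is bi-log-concavity: both $\log F$ and $\log(1-F)$ are concave (Dümbgen et al., 2017). It holds for every log-concave density and also permits multiple modes. To allow heavier tails, we use the nested classes of Laha et al. (2021), indexed here by $\kappa\ge1$. The thresholds are non-random and unknown throughout.

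For between-group inequality, we keep the assumption of Kaplan and Zhao that the second group's thresholds are no higher than the first's. We find exactly which quantiles are identified as higher in the first group. Each of their intervals sits inside a ball in Rényi divergence of order $\kappa$, and a gap is filled if and only if the balls cover it. Up to endpoints, their intervals are the balls of order infinity. This geometry gives the asymptotic number of categories needed to rank a range of quantiles, including the constant. For $\kappa<2$, we also obtain an observable sufficient condition for ranking latent means.

For within-group inequality, Kaplan and Zhao use a crossing of the ordinal CDFs and a common threshold shift. We assume only that the second group's interior categories are no narrower. With $\kappa=1$, some interquantile range is identified as wider in the second group if and only if, at some interior category, the first group has both the higher discrete hazard and the higher discrete reverse hazard. With a common shift, we also give sharp finite bounds on ratios of interquantile ranges.

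These findings qualify the conclusion of Bond and Lang (2019) that latent means essentially cannot be ranked without distributional restrictions. They also differ from the median regression approach of Chen et al. (2022), since we use no covariates or index model. Allison and Foster (2004) compare spread on the ordinal scale itself, and Stoye (2010) bounds the spread of one distribution on a known scale.

The closest technical work is that of Dümbgen et al. (2017) and Laha et al. (2021), who tighten a confidence band for one CDF by concave interpolation between known points. We use the same interpolation, but our points are unknown. They cancel when one group's CDF is paired with the other's survival function. Comparison with an extremal exponential distribution is classical in reliability theory (Barlow and Marshall, 1964). Other work on the curve that plots one CDF against another uses parametric interpolation (Ho and Reardon, 2012), observed continuous scores (Rufibach, 2012), or a budget on within-category information (Xu and Tan, 2026). We are not aware of earlier versions of the characterizations below.

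Section 2 gives the identification results, Section 3 the confidence sets, and Section 4 the illustrations. All proofs are in Appendix A. We abbreviate confidence set (CS) and cumulative distribution function (CDF).

## 2. Identification of latent relationships

Section 2.1 sets out the model. Sections 2.2 and 2.3 treat the two kinds of inequality.

### 2.1. Setting and assumptions

The measurement model is that of Kaplan and Zhao (2023). There are $J\ge2$ categories and $m=J-1$ thresholds.

**Assumption 2.1.** Ordinal $X$ and $Y$ are generated from latent $X^*$ and $Y^*$ by non-random thresholds $\gamma_1<\dots<\gamma_m$ and $\gamma_1+\Delta_1<\dots<\gamma_m+\Delta_m$, so that
$$a_j\equiv P(X\le j)=F_X^*(\gamma_j),\qquad b_j\equiv P(Y\le j)=F_Y^*(\gamma_j+\Delta_j).$$
Every category has positive probability in both groups.

The latent quantile functions are $Q_X^*$ and $Q_Y^*$. A statement is *identified* if it holds for all latent CDFs and thresholds that satisfy the maintained assumptions and generate the observed $(a,b)$.

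For $\kappa\in[1,\infty)$, define the increasing function
$$\psi(u)=\int_1^u t^{-\kappa}\,dt,\qquad \psi(0)=-\infty,$$
which is $\log u$ when $\kappa=1$. Let $\mathcal F_\kappa$ be the set of continuous CDFs $F$ for which $\psi(F)$ and $\psi(1-F)$ are concave on $\mathbb R$.

**Assumption 2.2.** Both $F_X^*$ and $F_Y^*$ belong to $\mathcal F_\kappa$.

These are the bi-$s^*$-concave classes of Laha et al. (2021), with $s^*=1-\kappa$. They grow with $\kappa$. The class $\mathcal F_1$ contains the normal, logistic and extreme value distributions, although not the lognormal. The class $\mathcal F_{1+1/\nu}$ contains Student's $t$ with $\nu$ degrees of freedom. The two groups may have different shapes.

For quantile rankings, Assumption 2.2 need only hold after some common continuous, strictly increasing transformation. For means and ranges, it must hold on the scale of interest.

We use one threshold restriction for each kind of inequality.

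**Assumption 2.3.** $\Delta_j\le0$ for all $j$.

**Assumption 2.4.** $\Delta_1\le\dots\le\Delta_m$.

Assumption 2.3 is Kaplan and Zhao's between-group restriction. Assumption 2.4 says that each interior category is at least as wide for $Y$ as for $X$. It includes their within-group restriction of a *common shift*, $\Delta_1=\dots=\Delta_m$.

### 2.2. Between-group inequality

Without Assumption 2.2, Kaplan and Zhao (2023, Theorem 2.2) show that $Q_X^*(\tau)>Q_Y^*(\tau)$ on
$$\mathcal T_X=\bigcup_{j:\,a_j<b_j}(a_j,b_j].$$

To see why more can be learned, take $\kappa=1$, $a=(0.3,0.6)$ and $b=(0.4,0.7)$. The median is not in $\mathcal T_X$. However, at the unknown midpoint $t=(\gamma_1+\gamma_2)/2$, concavity gives
$$F_Y^*(t)\ge\sqrt{0.4\times0.7}>0.52,\qquad 1-F_X^*(t)\ge\sqrt{0.7\times0.4}>0.52 .$$
Hence $t$ separates the two medians.

Any weighted average of the thresholds can be used in this way. Let $\mathcal S_\kappa=\mathcal S_\kappa(a,b)$ be the set of $\tau\in(0,1)$ for which some probability vector $w$ satisfies
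$$\sum_jw_j\psi(1-a_j)\ge\psi(1-\tau),\qquad \sum_jw_j\psi(b_j)\ge\psi(\tau),\tag{2.1}$$
with at least one inequality strict. Theorem 2.1 shows that this argument exhausts the information in the data, and that two thresholds at a time are enough.

**Theorem 2.1.** *Let Assumptions 2.1–2.3 hold. For $\tau\in(0,1)$, the following are equivalent.*

*(i) $Q_X^*(\tau)>Q_Y^*(\tau)$ is identified.*

*(ii) $\tau\in\mathcal S_\kappa$.*

*(iii) Either $\tau\in[a_j,b_j]$ for some $j$ with $a_j<b_j$, or there are $j<k$ with $\max\{a_j,b_j\}<\tau<\min\{a_k,b_k\}$ and*
$$\frac{\psi(\tau)-\psi(b_j)}{\psi(b_k)-\psi(b_j)}<\frac{\psi(1-a_j)-\psi(1-\tau)}{\psi(1-a_j)-\psi(1-a_k)}.\tag{2.2}$$

*For $\kappa=1$, the equivalence also holds if both latent densities are required to be log-concave.*

As $\kappa\to\infty$, the left side of (2.2) tends to one and the right side to zero. Thus $\mathcal S_\kappa$ decreases to the closure of $\mathcal T_X$.

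We next determine when a whole gap is filled. The Rényi divergence of order $\kappa$ between Bernoulli distributions is
$$D_\kappa(s\Vert c)=\frac1{\kappa-1}\log\bigl[s^\kappa c^{1-\kappa}+(1-s)^\kappa(1-c)^{1-\kappa}\bigr],$$
and $D_1$ is its limit, the Kullback–Leibler divergence. Attach to threshold $j$ the ball
$$\mathcal R_j=\bigl\{s\in(0,1):D_\kappa(s\Vert c_j)<\log(1+b_j-a_j)\bigr\},\qquad c_j=\frac{b_j}{1+b_j-a_j}.$$
If $a_j<b_j$, this is an open interval containing $[a_j,b_j]$. Otherwise it is empty.

**Theorem 2.2.** *Let $\tau'<\tau''$ belong to $\mathcal S_\kappa$. Then $[\tau',\tau'']\subseteq\mathcal S_\kappa$ if and only if $[\tau',\tau'']\subseteq\bigcup_j\mathcal R_j$.*

Neither the center nor the radius of $\mathcal R_j$ depends on $\kappa$. The shape restriction changes only the order of the divergence. At order infinity, $D_\infty(s\Vert c)=\log\max\{s/c,(1-s)/(1-c)\}$ and the ball is exactly $(a_j,b_j)$. Note that Theorem 2.2 concerns whole gaps: when a gap is only partly covered, (2.2) decides which of its points are ranked.

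A CDF difference of size $\varepsilon$ gives an interval of length $\varepsilon$, but a ball with length of order $\sqrt\varepsilon$. This changes how fine a response scale must be.

**Corollary 2.1.** *Fix $\kappa$, $0<\tau'<\tau''<1$, and a bounded, positive, continuous function $h$ on $(0,1)$. Let $N(\varepsilon)$ be the least $J$ for which some ordinal CDFs with $b_j=a_j+\varepsilon h(a_j)$ for all $j$ satisfy $[\tau',\tau'']\subseteq\mathcal S_\kappa$. As $\varepsilon\downarrow0$,*
$$N(\varepsilon)\sim\sqrt{\frac{\kappa}{8\varepsilon}}\int_{\tau'}^{\tau''}\frac{du}{\sqrt{h(u)\,u(1-u)}} .$$
*With $\mathcal T_X$ in place of $\mathcal S_\kappa$, the least $J$ is asymptotic to $\varepsilon^{-1}\int_{\tau'}^{\tau''}du/h(u)$.*

For example, $h(u)=u(1-u)$ approximates an ordered logit with log odds ratio $\varepsilon$. For $\varepsilon=0.1$ and the range $[0.1,0.9]$, the two leading terms are 4.9 (with $\kappa=1$) and 44.

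Once the gaps are filled, only the tails can reverse a comparison of means, and Assumption 2.2 limits the tails too. Let $\mathcal G$ be the set of $(u,v)$ with $0<u<v<1$ for which some probability vector $w$ satisfies
$$\sum_jw_j\psi(1-a_j)\ge\psi(1-u),\qquad \sum_jw_j\psi(b_j)\ge\psi(v).$$
Its area $|\mathcal G|$ depends only on $(a,b)$ and $\kappa$.

**Theorem 2.3.** *Let Assumptions 2.1–2.3 hold with $\kappa<2$. Both latent means are finite. If $[a_1,b_m]\subseteq\mathcal S_\kappa$ and*
$$|\mathcal G|>\frac{a_1^{2-\kappa}+(1-b_m)^{2-\kappa}}{2-\kappa},\tag{2.3}$$
*then $E(X^*)>E(Y^*)$.*

For $\kappa=1$, the right side of (2.3) is $P(X=1)+P(Y=J)$. As an example, take $J=9$, $a_j=(2j-1)/20$ and $b_j=a_j+0.2$. The triangles $\{a_j\le u<v\le b_j\}$ lie in $\mathcal G$, and their union has area $0.125>0.1$, so the means are ranked. Without a shape restriction they are not, because the end categories are unbounded. We claim only sufficiency for (2.3).

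### 2.3. Within-group inequality

Now let $J\ge3$. For an interval $I=[u,v]$ with $0<u<v<1$, write $Q[I]=Q(v)-Q(u)$ and
$$L(I)=\int_It^{-\kappa}\,dt,\qquad H(I)=\int_I(1-t)^{-\kappa}\,dt .$$
For $T=[\tau_1,\tau_2]$, the object of interest is the ratio of interquantile ranges
$$\theta(T)=Q_Y^*[T]/Q_X^*[T].$$

Fix $j<k$, and let $A=[a_j,a_k]$ and $B=[b_j,b_k]$. Assumption 2.4 gives $Q_X^*[A]\le Q_Y^*[B]$. This compares two ranges, but at different quantile indices. The crossing used by Kaplan and Zhao makes $B$ a subset of $A$, so monotonicity completes the comparison. Assumption 2.2 also limits how much a range can change when its indices slide sideways. The resulting condition is
$$L(A)>L(B)\quad\text{and}\quad H(A)>H(B).\tag{2.4}$$
Let $\mathcal W(A,B)$ be the set of intervals $T$ whose left endpoint lies weakly between those of $A$ and $B$, and whose right endpoint does too.

**Theorem 2.4.** *Let Assumptions 2.1, 2.2 and 2.4 hold.*

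*(i) If (2.4) holds for some $j<k$, then $\theta(T)>1$ for every $T\in\mathcal W(A,B)$.*

*(ii) If (2.4) fails for every pair $(j,j+1)$, then the data can be generated under these assumptions with $F_X^*=F_Y^*$.*

*Hence $\theta(T)>1$ is identified for some $T$ if and only if (2.4) holds for some pair $(j,j+1)$.*

For $\kappa=1$ and $k=j+1$, condition (2.4) reads
$$P(X=k\mid X\le k)>P(Y=k\mid Y\le k),\qquad P(X=k\mid X\ge k)>P(Y=k\mid Y\ge k).$$
This can hold when the ordinal CDFs never cross. If $a_j\ne b_j$ and $a_k\ne b_k$, then for all large $\kappa$ condition (2.4) is equivalent to $a_j<b_j$ and $b_k<a_k$, which is Kaplan and Zhao's crossing condition.

A common shift also gives two-sided bounds on the size of $\theta(T)$. Let $u_1<\dots<u_n$ be the distinct values among the $a_j$, the $b_j$, $\tau_1$ and $\tau_2$. Let $\mathcal C$ be the set of real functions $z$ on these points for which some $d\in[0,\infty)^n$ satisfies, for each $i<n$,
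$$u_i^\kappa d_i\le u_{i+1}^\kappa d_{i+1},\qquad(1-u_{i+1})^\kappa d_{i+1}\le(1-u_i)^\kappa d_i,\tag{2.5}$$
$$\int_{u_i}^{u_{i+1}}\underline q_i(u)\,du\le z(u_{i+1})-z(u_i)\le\int_{u_i}^{u_{i+1}}\overline q_i(u)\,du,\tag{2.6}$$
where
$$\underline q_i(u)=\max\Bigl\{\frac{d_iu_i^\kappa}{u^\kappa},\frac{d_{i+1}(1-u_{i+1})^\kappa}{(1-u)^\kappa}\Bigr\},\qquad \overline q_i(u)=\min\Bigl\{\frac{d_i(1-u_i)^\kappa}{(1-u)^\kappa},\frac{d_{i+1}u_{i+1}^\kappa}{u^\kappa}\Bigr\}.$$
Here $z$ and $d$ represent the values and slopes of a quantile function. The constraints are jointly convex in $(z,d)$.

**Theorem 2.5.** *Let Assumptions 2.1 and 2.2 hold with a common shift and $J\ge3$. The sharp identified set for $\theta(T)$ is*
$$\bigl\{z_Y(\tau_2)-z_Y(\tau_1):\ z_X,z_Y\in\mathcal C,\ z_X(\tau_1)=0,\ z_X(\tau_2)=1,\ z_Y(b_j)=z_X(a_j)\text{ for all }j\bigr\}.$$
*It is a compact interval in $(0,\infty)$. If $a_j\le b_j$, $a_k\le b_k$ and $T\in\mathcal W(A,B)$, then*
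$$\frac{H(A)}{H(B)}\le\theta(T)\le\frac{L(A)}{L(B)},\tag{2.7}$$
*and these bounds are sharp when $J=3$.*

The endpoints therefore solve two convex programs with $O(J)$ variables. Infeasibility would refute the assumptions.

## 3. Confidence sets for latent inequality

An inner CS should lie inside the true set with probability at least $1-\alpha+o(1)$. Our larger sets need no new critical values. We start from either one-sided limits with
$$P\bigl(a_j\le\hat a_j^U,\ \hat b_j^L\le b_j\text{ for all }j\bigr)\ge1-\alpha+o(1),\tag{3.1}$$
or two-sided limits with
$$P\bigl(\hat a_j^L\le a_j\le\hat a_j^U,\ \hat b_j^L\le b_j\le\hat b_j^U\text{ for all }j\bigr)\ge1-\alpha+o(1).\tag{3.2}$$
Kaplan and Zhao (2023, Methods 3.1 and 3.3) construct such limits from independent samples, given asymptotically normal CDF estimators and consistent covariance estimators.

**Method 3.1.** For between-group inequality, use (3.1). Drop any $j$ with a limit outside $(0,1)$, and report $\hat{\mathcal S}_\kappa=\mathcal S_\kappa(\hat a^U,\hat b^L)$ as defined by (2.1).

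**Method 3.2.** For within-group inequality, use (3.2). For each $j<k$, let $\hat A=[\hat a_j^U,\hat a_k^L]$ and $\hat B=[\hat b_j^L,\hat b_k^U]$. Keep the pairs for which these are non-degenerate intervals in $(0,1)$ satisfying (2.4). Report the union $\hat{\mathcal W}_\kappa$ of the corresponding sets $\mathcal W(\hat A,\hat B)$.

**Theorem 3.1.** *Under (3.1),*
$$P\bigl(\hat{\mathcal S}_\kappa\subseteq\mathcal S_\kappa\text{ for all }\kappa\ge1\bigr)\ge1-\alpha+o(1).$$
*Under (3.2) and Assumptions 2.1, 2.2 and 2.4,*
$$P\bigl(\theta(T)>1\text{ for all }T\in\hat{\mathcal W}_\kappa\bigr)\ge1-\alpha+o(1).$$

Whenever all limits lie in $(0,1)$, $\hat{\mathcal S}_\kappa$ contains Kaplan and Zhao's inner CS $\bigcup_j(\hat a_j^U,\hat b_j^L]$. Because its coverage is simultaneous in $\kappa$, a sensitivity analysis over $\kappa$ needs no adjustment.

## 4. Empirical illustrations

We revisit two comparisons of 2006 general health from Kaplan and Zhao (2023, Table 1), using the four-decimal estimates in their arXiv source. For high ($X$) versus low ($Y$) education,
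$$a=(.0161,.0734,.2957,.6427),\qquad b=(.0287,.1205,.3905,.6731).$$
For white ($X$) versus Black ($Y$) respondents,
$$a=(.0212,.0917,.3303,.6459),\qquad b=(.0277,.1263,.4150,.6861).$$
For inference, we take the endpoints of their reported 90% inner CSs and move each inward by 0.0005 to allow for rounding. We thereby inherit their sampling assumptions.

**Table 1.** Quantiles ranked with $\kappa=1$.

| Comparison | Length of Kaplan–Zhao set | Point in both balls (1–2, 2–3, 3–4) | New set |
|---|---|---|---|
| Education, estimate | 0.185 | .040, .190, .555 | $[.0161,.6731]$ |
| Race, estimate | 0.166 | .047, .204, .555 | $[.0212,.6861]$ |
| Education, 90% CS | 0.151 | .040, .190, none | $\supseteq[.019,.51]\cup[.60,.667]$ |
| Race, 90% CS | 0.124 | none, none, .555 | $\supseteq[.095,.119]\cup[.336,.676]$ |

In both estimates, all adjacent balls overlap, so the four intervals merge into one. Both new CSs contain the median, which lies in neither of the original estimated sets.

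The tail restriction matters. By (2.2), the estimated median ranking by education holds at $\kappa=1.25$ but not at $1.5$. The ranking by race holds at $1.5$ but not at $2$.

The ordinal CDFs by race do not cross, so the crossing condition says nothing about dispersion. With a common shift and $\kappa=1$, however, (2.7) applies to $(j,k)=(1,2)$ and $T=[0.025,0.10]$. It places this lower-tail range for Black respondents between 0.69 and 0.97 times that for white respondents. These bounds are point estimates.

## 5. Conclusion

A qualitative shape restriction lets ordinal data rank latent quantiles that share a category, even with unknown thresholds. Under one-sided threshold restrictions, we have characterized which quantiles are ranked and when any interquantile range is. Both of Kaplan and Zhao's identification conditions reappear as $\kappa\to\infty$. If the thresholds are known to be identical across groups, $\mathcal S_\kappa$ remains valid, but we do not claim it is sharp. A necessary and sufficient condition for ranking means is also left open.

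## References

Allison, R. A. and J. E. Foster (2004). Measuring health inequality using qualitative data. *Journal of Health Economics* 23, 505–524.

Barlow, R. E. and A. W. Marshall (1964). Bounds for distributions with monotone hazard rate, I. *Annals of Mathematical Statistics* 35, 1234–1257.

Bond, T. N. and K. Lang (2019). The sad truth about happiness scales. *Journal of Political Economy* 127, 1629–1640.

Chen, L.-Y., E. Oparina, N. Powdthavee and S. Srisuma (2022). Robust ranking of happiness outcomes: a median regression perspective. *Journal of Economic Behavior & Organization* 200, 672–686.

Dümbgen, L., P. Kolesnyk and R. A. Wilke (2017). Bi-log-concave distribution functions. *Journal of Statistical Planning and Inference* 184, 1–17.

Ho, A. D. and S. F. Reardon (2012). Estimating achievement gaps from test scores reported in ordinal "proficiency" categories. *Journal of Educational and Behavioral Statistics* 37, 489–517.

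Kaplan, D. M. and W. Zhao (2023). Comparing latent inequality with ordinal data. *Econometrics Journal* 26, 189–214. arXiv:2501.05338.

Laha, N., Z. Miao and J. A. Wellner (2021). Bi-$s^*$-concave distributions. *Journal of Statistical Planning and Inference* 215, 127–157. arXiv:2006.03989.

Rufibach, K. (2012). A smooth ROC curve estimator based on log-concave density estimates. *International Journal of Biostatistics* 8(1).

Stoye, J. (2010). Partial identification of spread parameters. *Quantitative Economics* 1, 323–357.

van Erven, T. and P. Harremoës (2014). Rényi divergence and Kullback–Leibler divergence. *IEEE Transactions on Information Theory* 60, 3797–3820.

Xu, H. and T. Tan (2026). Sharp identification and finite-sample inference for AUC from binned data. arXiv:2611.41458.

## Appendix A. Proofs of results

**Lemma A.1.** *$F\in\mathcal F_\kappa$ if and only if its quantile function has a positive continuous derivative $q$ on $(0,1)$ such that*
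$$u^\kappa q(u)\text{ is non-decreasing and }(1-u)^\kappa q(u)\text{ is non-increasing.}\tag{A.1}$$

**Proof:** By Laha et al. (2021, Theorem 3), a continuous CDF is in $\mathcal F_\kappa$ if and only if it has a derivative $f$ on $\{0<F<1\}$ with $f/F^\kappa$ non-increasing and $f/(1-F)^\kappa$ non-decreasing. In that case $f>0$ there. Also, $f$ is continuous there because the monotone derivative of $\psi(F)$ cannot jump. Substituting $q=1/f(Q)$ gives both directions. ∎

Property (A.1) holds for $u^{-\kappa}$, $(1-u)^{-\kappa}$ and constants. It is preserved by positive linear combinations, maxima and minima. Lemma A.1 also gives $Q_X^*(a_j)=\gamma_j$ and $Q_Y^*(b_j)=\gamma_j+\Delta_j$.

Write $I\preceq I'$ if each endpoint of $I$ is at most the corresponding endpoint of $I'$.

**Lemma A.2.** *If $Q$ is the quantile function of some $F\in\mathcal F_\kappa$ and $I\preceq I'$, then*
$$\frac{L(I')}{L(I)}\le\frac{Q[I']}{Q[I]}\le\frac{H(I')}{H(I)}.$$

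**Proof:** By (A.1), $Q(u)$ is a convex function of $\psi(u)$ and a concave function of $-\psi(1-u)$. Hence the chord slope $Q[I]/L(I)$ is non-decreasing in both endpoints of $I$, and $Q[I]/H(I)$ is non-increasing. ∎

**Proof of Theorem 2.1:** *(iii) implies (ii).* In the first case, set $w_j=1$. In the second, let $w_k$ be the right side of (2.2) and $w_j=1-w_k$. The first inequality in (2.1) is then an equality, and the second is strict.

*(ii) implies (i).* Let $t=\sum_jw_j\gamma_j$. Assumption 2.3 gives $F_Y^*(\gamma_j)\ge b_j$. By concavity,
$$\psi(1-F_X^*(t))\ge\sum_jw_j\psi(1-a_j),\qquad\psi(F_Y^*(t))\ge\sum_jw_j\psi(b_j).\tag{A.2}$$
Thus $F_X^*(t)\le\tau\le F_Y^*(t)$, with at least one inequality strict. By Lemma A.1, $Q_Y^*(\tau)\le t\le Q_X^*(\tau)$, again with at least one inequality strict.

*(i) implies (iii).* Suppose (iii) fails. Let
$$x_j=\psi(1-\tau)-\psi(1-a_j),\qquad y_j=\psi(b_j)-\psi(\tau).$$
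These have the signs of $a_j-\tau$ and $b_j-\tau$. Since the first case of (iii) fails, each index has both numbers negative, both positive, or $y_j\le0\le x_j$.

If $j$ is of the first type and $k$ of the second, then $j<k$, and failure of (2.2) says
$$\frac{-y_j}{y_k-y_j}\ge\frac{-x_j}{x_k-x_j},\qquad\text{that is,}\qquad\frac{y_j}{x_j}\ge\frac{y_k}{x_k}.$$
These finitely many ratios are positive. So some $\lambda\in(0,\infty)$ is at least every ratio of the second type and at most every ratio of the first. Then $y_j\le\lambda x_j$ for indices of all three types.

Define
$$Q_X^*(u)=\lambda[\psi(1-\tau)-\psi(1-u)],\qquad Q_Y^*(u)=\psi(u)-\psi(\tau),\tag{A.3}$$
with $\gamma_j=\lambda x_j$ and $\Delta_j=y_j-\lambda x_j\le0$. This structure generates $(a,b)$. Its quantile derivatives $\lambda(1-u)^{-\kappa}$ and $u^{-\kappa}$ satisfy (A.1). Yet $Q_X^*(\tau)=Q_Y^*(\tau)=0$, so (i) fails.

For $\kappa=1$, (A.3) describes a shifted exponential and a reflected exponential. Both have log-concave densities, which proves the last claim. ∎

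**Proof of Theorem 2.2:** Define
$$g_j(s)=s^\kappa[\psi(b_j)-\psi(s)]+(1-s)^\kappa[\psi(1-a_j)-\psi(1-s)].$$
Let $r_j=\log(1+b_j-a_j)$, so that $b_j=e^{r_j}c_j$ and $1-a_j=e^{r_j}(1-c_j)$. For $\kappa=1$, $g_j(s)=r_j-D_1(s\Vert c_j)$. For $\kappa>1$,
$$(\kappa-1)g_j(s)=1-s^\kappa b_j^{1-\kappa}-(1-s)^\kappa(1-a_j)^{1-\kappa}=1-e^{(\kappa-1)[D_\kappa(s\Vert c_j)-r_j]}.$$
In both cases $g_j$ is concave and $\mathcal R_j=\{g_j>0\}$. If $a_j<b_j$, then $g_j>0$ on $[a_j,b_j]$ by its definition.

If $s\in\mathcal S_\kappa$, then (2.1) gives $\sum_jw_jg_j(s)>0$. So $s$ lies in some ball, which proves necessity.

For sufficiency, suppose some $\tau\in(\tau',\tau'')$ is not in $\mathcal S_\kappa$. Take the structure (A.3) for this $\tau$, and let $\delta=Q_Y^*-Q_X^*$. Then $\delta(\tau)=0$, whereas Theorem 2.1 gives $\delta(\tau')<0$ and $\delta(\tau'')<0$. Hence $\delta$ attains its maximum over $[\tau',\tau'']$ at an interior point $s$, with $\delta(s)\ge0$.

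The condition $\delta'(s)=0$ gives $\lambda=((1-s)/s)^\kappa$. Therefore, for every $j$,
$$s^{-\kappa}g_j(s)=[Q_Y^*(b_j)-Q_Y^*(s)]+[Q_X^*(s)-Q_X^*(a_j)]=\Delta_j-\delta(s)\le0 .$$
No ball contains $s$, so the balls do not cover $[\tau',\tau'']$. ∎

**Proof of Corollary 2.1:** Uniformly in $j$, $c_j=a_j+O(\varepsilon)$ and $r_j=\varepsilon h(a_j)(1+O(\varepsilon))$. Monotonicity in the order and Pinsker's inequality give $D_\kappa(s\Vert c)\ge D_1(s\Vert c)\ge2(s-c)^2$ (van Erven and Harremoës, 2014). So $\mathcal R_j$ lies within $O(\sqrt\varepsilon)$ of $a_j$.

For small $\varepsilon$, all balls that meet $[\tau',\tau'']$ therefore lie in a fixed compact subinterval of $(0,1)$. There, uniformly,
$$D_\kappa(s\Vert c)=\frac{\kappa(s-c)^2}{2c(1-c)}+O(|s-c|^3).$$
Measure length by $\mu(du)=du/\sqrt{h(u)u(1-u)}$. Each such ball extends a $\mu$-length $(1+o(1))\sqrt{2\varepsilon/\kappa}$ on each side of $a_j$. By Theorem 2.2, $[\tau',\tau'']\subseteq\mathcal S_\kappa$ requires
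$$m\,(1+o(1))\sqrt{8\varepsilon/\kappa}\ge\mu([\tau',\tau'']).$$

Conversely, fix $\eta\in(0,1)$. Take the fewest points $\tau'=a_1<\dots<a_m=\tau''$ with equal $\mu$-spacing at most $(1-\eta)\sqrt{8\varepsilon/\kappa}$. For small $\varepsilon$, the $b_j$ are increasing and below one, and consecutive balls overlap. Since $a_1,a_m\in\mathcal S_\kappa$, Theorem 2.2 gives $[\tau',\tau'']\subseteq\mathcal S_\kappa$. Letting $\eta\downarrow0$ matches the lower bound.

For $\mathcal T_X$, each interval $(a_j,b_j]$ that meets $[\tau',\tau'']$ has length $(1+o(1))\varepsilon$ under $du/h(u)$. This gives the lower bound. Starting just below $\tau'$ and setting $a_{j+1}=b_j$ attains it. ∎

**Proof of Theorem 2.3:** Let $q_X,q_Y$ be the quantile derivatives, and set $\sigma_X=2^{-\kappa}q_X(1/2)$ and $\sigma_Y=2^{-\kappa}q_Y(1/2)$. For each group, (A.1) implies
$$\sigma\le q(u)\le\sigma\min\{u,1-u\}^{-\kappa}.\tag{A.4}$$
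Since $\kappa<2$, both means are finite. Write $E(X^*)-E(Y^*)=M_+-M_-$, where $M_+$ and $M_-$ are the integrals of the positive and negative parts of $Q_X^*-Q_Y^*$. By Fubini's theorem, $M_+=\int(F_Y^*-F_X^*)^+\,dt$.

If $(u,v)\in\mathcal G$, then (A.2) gives $Q_Y^*(v)\le Q_X^*(u)$, so $u<v\le F_Y^*(Q_X^*(u))$. Substituting $t=Q_X^*(u)$ and using (A.4),
$$M_+\ge\int_0^1[F_Y^*(Q_X^*(u))-u]^+q_X(u)\,du\ge\sigma_X|\mathcal G|.$$
Likewise $F_X^*(Q_Y^*(v))\le u<v$ on $\mathcal G$, and substituting $t=Q_Y^*(v)$ gives $M_+\ge\sigma_Y|\mathcal G|$.

Because $|\mathcal G|\le1/2$, condition (2.3) forces $a_1<1/2<b_m$. On $[a_1,b_m]$, we have $Q_X^*>Q_Y^*$. For $u<a_1$, it follows that $Q_Y^*(u)\le Q_X^*(a_1)$. For $u>b_m$, it follows that $Q_X^*(u)\ge Q_Y^*(b_m)$. Therefore
$$\begin{aligned}M_-&\le\int_0^{a_1}[Q_X^*(a_1)-Q_X^*(u)]\,du+\int_{b_m}^1[Q_Y^*(u)-Q_Y^*(b_m)]\,du\\&=\int_0^{a_1}u\,q_X(u)\,du+\int_{b_m}^1(1-u)q_Y(u)\,du\\&\le\max\{\sigma_X,\sigma_Y\}\frac{a_1^{2-\kappa}+(1-b_m)^{2-\kappa}}{2-\kappa}.\end{aligned}$$
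By (2.3), $M_-<M_+$. ∎

**Proof of Theorem 2.4:** *(i)* We use only Lemmas A.1 and A.2, condition (2.4), and $Q_X^*[A]\le Q_Y^*[B]$. Condition (2.4) excludes $A\subseteq B$, leaving three cases.

If $A\preceq B$, then $A\preceq T\preceq B$. By Lemma A.2,
$$Q_X^*[T]\le Q_X^*[A]\frac{H(T)}{H(A)},\qquad Q_Y^*[T]\ge Q_Y^*[B]\frac{H(T)}{H(B)}.$$
Hence $\theta(T)\ge H(A)/H(B)>1$.

If $B\preceq A$, the same two inequalities hold with $L$ in place of $H$. Hence $\theta(T)\ge L(A)/L(B)>1$.

If $B\subsetneq A$, then $B\subseteq T\subseteq A$ with at least one inclusion strict. Hence $Q_X^*[T]\le Q_X^*[A]\le Q_Y^*[B]\le Q_Y^*[T]$, with at least one inequality strict.

*(ii)* Let $A_j=[a_j,a_{j+1}]$ and $B_j=[b_j,b_{j+1}]$. If $b_j\ge a_j$ and $b_{j+1}<a_{j+1}$, then $B_j\subsetneq A_j$ and (2.4) holds, contrary to the hypothesis. So there is $p\in\{0,\dots,m\}$ with $b_j<a_j$ for $j\le p$ and $b_j\ge a_j$ for $j>p$.

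Choose $s\in(a_p,a_{p+1})$, where $a_0=0$ and $a_{m+1}=1$. Let $Q$ have derivative
$$q(u)=\max\Bigl\{\Bigl(\frac su\Bigr)^\kappa,\Bigl(\frac{1-s}{1-u}\Bigr)^\kappa\Bigr\},$$
which satisfies (A.1). We check that $Q[A_j]\le Q[B_j]$ for $1\le j<m$.

- If $j<p$, then $B_j\preceq A_j$. Lemma A.2 gives $L(A_j)/L(B_j)\le H(A_j)/H(B_j)$, so failure of (2.4) forces $L(A_j)\le L(B_j)$. Both intervals lie below $s$, where $Q[I]=s^\kappa L(I)$.
- If $j>p$, then $A_j\preceq B_j$. Lemma A.2 gives $H(A_j)/H(B_j)\le L(A_j)/L(B_j)$, so failure of (2.4) forces $H(A_j)\le H(B_j)$. Both intervals lie above $s$, where $Q[I]=(1-s)^\kappa H(I)$.
- If $j=p$, then $A_j\subseteq B_j$.

Set $Q_X^*=Q_Y^*=Q$, $\gamma_j=Q(a_j)$ and $\Delta_j=Q(b_j)-Q(a_j)$. This generates $(a,b)$, and $\Delta_{j+1}-\Delta_j=Q[B_j]-Q[A_j]\ge0$. ∎

**Proof of Theorem 2.5:** First, the non-constant elements of $\mathcal C$ are exactly the restrictions to $\{u_1,\dots,u_n\}$ of quantile functions from $\mathcal F_\kappa$. Given such a quantile function, set $d_i=q(u_i)$. Then (A.1) gives (2.5) and $\underline q_i\le q\le\overline q_i$ on $[u_i,u_{i+1}]$, and hence (2.6).

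Conversely, let $z\in\mathcal C$ be non-constant. By (2.5), the $d_i$ are all zero or all positive, and (2.6) excludes the former. On $[u_i,u_{i+1}]$, both $\underline q_i$ and $\overline q_i$ satisfy (A.1). By (2.5), both equal $d_i$ at $u_i$ and $d_{i+1}$ at $u_{i+1}$. By (2.6), some convex combination of them has integral $z(u_{i+1})-z(u_i)$. Join these combinations, and extend by constants outside $[u_1,u_n]$. The result is positive and continuous, satisfies (A.1), and has an antiderivative that agrees with $z$.

Second, subtracting the common shift from $Y^*$ and applying a common increasing affine map leave $\theta(T)$, $(a,b)$ and Assumption 2.2 unchanged. So we may impose $\Delta_j=0$, $Q_X^*(\tau_1)=0$ and $Q_X^*(\tau_2)=1$. These are the displayed constraints. They make $z_X$ non-constant, and also $z_Y$ because $m\ge2$. This proves sharpness.

Third, the feasible set of $(z_X,d_X,z_Y,d_Y)$ is closed and convex. By (2.5) and (2.6), all slopes and increments within a group lie within fixed positive multiples of one another. The normalization therefore bounds those of $X$ above and away from zero. The equality $z_Y(b_2)-z_Y(b_1)=z_X(a_2)-z_X(a_1)$ does the same for $Y$. The levels are then bounded because $z_X(\tau_1)=0$ and $z_Y(b_1)=z_X(a_1)$. So the feasible set is compact, and its linear image is a compact interval in $(0,\infty)$.

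Finally, suppose $A\preceq T\preceq B$. Apply Lemma A.2 to $(A,T)$ for $X$ and to $(T,B)$ for $Y$, and multiply. Since $Q_X^*[A]=Q_Y^*[B]$,
$$\frac{L(B)}{L(A)}\le\frac1{\theta(T)}\le\frac{H(B)}{H(A)},$$
which is (2.7). When $J=3$, a common shift requires only $Q_X^*[A]=Q_Y^*[B]$. The derivatives $q_X=(1-u)^{-\kappa}/H(A)$ and $q_Y=(1-u)^{-\kappa}/H(B)$ attain the lower bound in (2.7). The derivatives $q_X=u^{-\kappa}/L(A)$ and $q_Y=u^{-\kappa}/L(B)$ attain the upper bound. ∎

**Proof of Theorem 3.1:** On the event in (3.1), $\psi(1-a_j)\ge\psi(1-\hat a_j^U)$ and $\psi(b_j)\ge\psi(\hat b_j^L)$ for every retained $j$ and every $\kappa$. Any weights that place $\tau$ in $\hat{\mathcal S}_\kappa$ therefore place it in $\mathcal S_\kappa$.

On the event in (3.2), $\hat A\subseteq A$ and $B\subseteq\hat B$ for every retained pair. Thus
$$Q_X^*[\hat A]\le Q_X^*[A]\le Q_Y^*[B]\le Q_Y^*[\hat B].$$
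The proof of Theorem 2.4(i) now applies to $(\hat A,\hat B)$ and gives $\theta(T)>1$ on $\mathcal W(\hat A,\hat B)$. ∎
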